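# Randomized low-rank approximation in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Hilbert–Schmidt operator, the randomized SVD comes within a factor $1+\varepsilon$ of the best rank-$k$ error after $O(k/\varepsilon)$ operator-vector products. Kressner, Persson and Uschmajew obtained this bound in infinite dimensions by applying the operator to Gaussian white noise. Such a sketch also makes sense when the target is a Banach space, but the SVD and orthogonal projections are then lost. We show that the guarantee can nevertheless be attained. For every $\gamma$-radonifying operator from a real separable Hilbert space into a real separable Banach space, an adaptive algorithm uses $O(k/\varepsilon)$ products with the operator and its adjoint, white-noise samples included. It returns an operator of rank $O(k/\varepsilon)$ whose error in the $\gamma$-norm is, with probability at least $0.9$, at most $1+\varepsilon$ times the best rank-$k$ error. The implied constants are absolute. Only products are counted, and the general algorithm is not claimed to be computationally efficient. For matrices with the maximum norm on the target space, we give a simple pivoting rule of polynomial cost that reaches the same accuracy with logarithmic overhead. We also obtain a Nyström approximation for Gaussian covariances on Banach spaces.

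**MSC Classes.** 65F55, 68W20, 46B09, 60G15

## 1 Introduction

Given an operator $\mathcal A:H\to E$ between Hilbert spaces, the randomized SVD applies $\mathcal A$ to $k+p$ isotropic Gaussian vectors and projects $\mathcal A$ orthogonally onto the span of the results. For $p\ge2$, its output $\widehat{\mathcal A}$ satisfies
$$
\mathbb E\|\mathcal A-\widehat{\mathcal A}\|_{\rm HS}^2\le\Big(1+\frac{k}{p-1}\Big)\min_{\operatorname{rank}\mathcal B\le k}\|\mathcal A-\mathcal B\|_{\rm HS}^2. \tag{1.1}
$$
For matrices this is due to Halko, Martinsson and Tropp [13]; see [11] for the sharp form. Boullé and Townsend [5] treated operators, with constants that depend on a covariance chosen in $H$. Kressner, Persson and Uschmajew [14] removed these constants by drawing the sketch directly from the Gaussian measure on $E$ with covariance $\mathcal A\mathcal A^*$. Sub-Gaussian sketches are covered in [17].

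This paper asks what remains of (1.1) when $E$ is a Banach space. The norm on a function space is part of the problem. For Gaussian process surrogates one often needs accuracy in $E=C(D)$, and other applications call for $L^1$ or Hölder norms. Passing through an $L^2$ bound costs a factor that blows up under mesh refinement.

The viewpoint of [14] suggests the right formulation, since Gaussian measures exist on Banach spaces. The operators that map white noise $g$ to a random element $\mathcal Ag$ of $E$ are called $\gamma$-radonifying. For them we set
$$
\|\mathcal A\|_\gamma=\big(\mathbb E\|\mathcal Ag\|^2\big)^{1/2},\qquad \ell_k(\mathcal A)=\inf_{\operatorname{rank}\mathcal B\le k}\|\mathcal A-\mathcal B\|_\gamma .
$$
If $E$ is a Hilbert space, these are the Hilbert–Schmidt norm and the error of the truncated SVD. In general, $\ell_k$ is the standard measure for finite-rank approximation of Gaussian processes [16].

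The difficulty is to turn the sketch into a linear approximation. Every projection onto a given $k$-dimensional subspace of $E$ may have norm of order $\sqrt k$. Accordingly, the error bounds for empirical interpolation [2], maximal-volume cross approximation [12] and greedy reduced bases in Banach spaces [10] contain factors that grow with $k$.

Familiar methods can indeed fail. Let a matrix have as rows $k^2$ orthonormal vectors, each repeated many times, and a $\frac14$-net of the sphere of radius $\frac12$ in a $k$-dimensional subspace orthogonal to them. For the maximum norm on the target space, $\ell_k=O(\sqrt{\log k})$. The truncated SVD and pivoting on the longest residual row both ignore the net up to rank $k^2$, so their error stays above $\sqrt k/4$.

For special norms more is known. In Hilbert spaces, Krylov methods improve the dependence on the accuracy [1, 22]. For $E=\ell_p$ with $p<\infty$, the $\gamma$-norm is equivalent to the $\ell_p$ norm of the row lengths, and sampling methods reduce the problem to $\operatorname{poly}(k/\varepsilon)$ dimensions, with bounds depending on $p$ [7, 8]. For general $E$, or for $E=C(D)$, we know of no earlier method with $O(k)$ products whose error factor is independent of $k$ and of the dimension.

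### 1.1 Contribution and outline

1. Our main result is Theorem 10. For every real separable Banach space $E$, every $\gamma$-radonifying $\mathcal A$ and $0<\varepsilon\le1$, at most $Ck/\varepsilon$ products give an approximation of rank at most $Ck/\varepsilon$ with
$$
\|\mathcal A-\widehat{\mathcal A}\|_\gamma\le(1+\varepsilon)\,\ell_k(\mathcal A)
$$
with probability at least $0.9$. Here $C$ is absolute. Up to this constant, the number of products is the one that (1.1) requires in Hilbert space. The algorithm is adaptive, a white-noise sample counts as one product, and other computations are not counted.

2. Section 3 introduces *shadow pivoting* for matrices and the maximum norm. Each step takes two samples, forms a planar convex hull, and pivots on one row or on the difference of two rows. Used alone, it needs $O(k\log\log R+k\varepsilon^{-1}\log(2/\varepsilon))$ steps, where $R$ is the ratio of the initial error to the target error (Theorem 4).

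3. Section 4 removes both logarithms and treats general $E$. The main step is a constant-factor approximation from $O(k)$ products (Theorem 7). Along the way, the spectral norm bound of [13] is extended to all $E$, up to absolute constants (Proposition 5).

4. Section 5 draws the consequences for Nyström approximation and for the choice of measurements of a Gaussian process.

## 2 Preliminaries

Throughout, $(H,|\cdot|)$ is a real separable Hilbert space, $(E,\|\cdot\|)$ is a real separable Banach space with dual unit ball $B_{E^*}$, and $k\ge1$. Euclidean norms are also written $|\cdot|$. The letters $C,c,C_1,\dots$ denote positive absolute constants, and $C,c$ may change from line to line. We call an event *likely* if its probability is at least $0.999$ for a suitable choice of these constants. The orthogonal projection onto a subspace $V$ is $P_V$, and $P_V^\perp=\mathrm{Id}-P_V$.

### 2.1 Radonifying operators

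Let $(h_i)$ be an orthonormal basis of $H$, and let $g=(g^{(i)})$ be a sequence of independent standard normal variables. An operator $\mathcal A:H\to E$ is $\gamma$-radonifying if $\mathcal Ag:=\sum_i g^{(i)}\mathcal Ah_i$ converges in mean square, and hence almost surely. Such an operator is compact, and
$$
\|\mathcal A\|_{\rm op}\le\|\mathcal A\|_\gamma,\qquad \|\mathcal AB\|_\gamma\le\|\mathcal A\|_\gamma\|B\|_{\rm op} \tag{2.1}
$$
for all bounded $B:H\to H$; see [19]. If $\mathcal B$ has rank at most $k$ and $V=(\ker\mathcal B)^\perp$, then $\mathcal AP_V^\perp=(\mathcal A-\mathcal B)P_V^\perp$. Therefore
$$
\ell_k(\mathcal A)=\inf_{\dim V\le k}\|\mathcal AP_V^\perp\|_\gamma. \tag{2.2}
$$

For a continuous seminorm $p$ on $E$ and $X=\mathcal Ag$, we use the standard estimates
$$
\big(\mathbb E\,p(X)^2\big)^{1/2}\le C\,\mathbb E\,p(X),\qquad \mathbb P\big(p(X)<s\,\mathbb E\,p(X)\big)\le Cs\quad(s>0); \tag{2.3}
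$$
see [15, 19]. We also use Gaussian concentration: $\mathbb P(\|X\|>\mathbb E\|X\|+s)\le\exp(-s^2/2\|\mathcal A\|_{\rm op}^2)$.

### 2.2 Access model

A *product* is one of the following:

- an independent sample $\mathcal Ag$, as in [14];
- a vector $\mathcal Ah$ for a chosen $h\in H$;
- a vector $\mathcal A^*\xi$ for a chosen $\xi\in E^*$.

For a matrix, all three are ordinary matrix-vector products. An algorithm knows $E$ and its norm, and may compute freely with the vectors returned. All choices of maximizers are understood to be measurable.

Our algorithms maintain a finite-dimensional subspace $V\subset H$, initially $\{0\}$, and return $\widehat{\mathcal A}=\mathcal AP_V$. To *pivot* on $\xi\in E^*$ means to compute $t=\mathcal A^*\xi$ and $\mathcal At$, and to add $t$ to $V$. We also say that we pivot on $t$. This costs two products and keeps $\mathcal AP_V$ available in factored form. In particular, $P_V\mathcal A^*\eta$ is known for every $\eta\in E^*$.

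A product with the *residual* $\mathcal AP_V^\perp$ costs one product with $\mathcal A$. For samples this holds because the numbers $\langle g,\mathcal A^*\xi\rangle=\xi(\mathcal Ag)$, taken over the pivots, determine $P_Vg$. Pivoting on $\xi$ for the residual adds the same direction as pivoting on $\xi$ for $\mathcal A$. We may therefore run one procedure on the residual of another. By (2.1), passing to a residual does not increase $\|\cdot\|_\gamma$, $\|\cdot\|_{\rm op}$ or $\ell_k$.

### 2.3 Gaussian widths and sketches

For a subset $T$ of a Hilbert space, let
$$
w(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle,\qquad \operatorname{rad}(T)=\sup_{t\in T}|t|.
$$
For $T=\mathcal A^*B_{E^*}$ these equal $\mathbb E\|\mathcal Ag\|$ and $\|\mathcal A\|_{\rm op}$. The width is additive under Minkowski sums, and $\operatorname{rad}(T)\le2w(T)$ for symmetric $T$. We need two classical facts [21, Theorems 7.2.11 and 7.4.1].

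- *Sudakov–Fernique.* If $\varphi$ is an $L$-Lipschitz map from $T$ into a Hilbert space, then $w(\varphi(T))\le L\,w(T)$.
- *Sudakov minoration.* A $\delta$-separated subset $\mathcal N$ of $T$ satisfies $\delta\sqrt{\log\#\mathcal N}\le C\,w(T)$.

A *sketch of size $n$* is the linear map $Gt=n^{-1/2}(\langle g_j,t\rangle)_{j=1}^n$, with independent white noises $g_j$. For $t=\mathcal A^*\xi$ we have $\langle g_j,t\rangle=\xi(\mathcal Ag_j)$. Thus $n$ samples reveal $G\mathcal A^*\xi$ for all $\xi$ at once. Almost surely, $G$ is also defined on any fixed finite-dimensional subspace. For symmetric $T$,
$$
\mathbb E\sup_{t\in T}\big||Gt|-|t|\big|\le\frac{C\,w(T)}{\sqrt n},\qquad \mathbb E\,w(GT)\le w(T). \tag{2.4}
$$
The first bound is the matrix deviation inequality [21, Theorem 9.1.1]. The second holds because, for fixed $z\in\mathbb R^n$, the process $\langle z,Gt\rangle$ has the law of $n^{-1/2}|z|\langle g,t\rangle$. All these statements pass from finite sets to the compact sets used below by monotone convergence.

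## 3 Low-rank approximation in the maximum norm

In this section, $H=\mathbb R^N$ and $E=\mathbb R^J$ with the maximum norm. The operator is a matrix $A$ with rows $t_1,\dots,t_J$, and $A^*B_{E^*}$ is the polytope $T=\operatorname{conv}\{\pm t_i\}$.

Adaptive sampling [9] and randomly pivoted Cholesky [6] select a row according to its share of the squared Frobenius norm. The norm $\|A\|_\gamma$ is not a sum over rows. However, the mean width of a polytope is a weighted sum of its edge lengths [20, Chapter 4], which suggests pivoting on edges. We sample them from a random planar projection, a device known from the shadow vertex simplex method [4].

### 3.1 Algorithm

> **Algorithm 1 (Shadow pivoting).**
>
> **Input:** $A\in\mathbb R^{J\times N}$ and a number of steps $m$.
> **Output:** $AP_V$, of rank at most $m$.
>
> Repeat $m$ times:
>
> 1. Draw two samples $x,y\in\mathbb R^J$ of the residual. Stop if both vanish.
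> 2. Form the polygon $\operatorname{conv}\{\pm(x_i,y_i)\}$, with support function $h(\theta)=\|x\cos\theta+y\sin\theta\|_\infty$. Label the point $\pm(x_i,y_i)$ by the $i$th coordinate functional with the same sign.
> 3. Give each vertex the weight $\int h'(\theta)^2\,d\theta$, integrated over its arc of outer normals. Give each edge its length times the distance of its line from the origin.
> 4. Draw one vertex or edge with probability proportional to its weight. Pivot on the label of the vertex, or on the difference of the two labels of the edge.

If the polygon is a segment, its two sides count as edges of weight zero. Each step takes four products and $O(J\log J+(J+N)m)$ further operations.

### 3.2 Analysis of Algorithm 1

Let $Q_j$ be the projection $P_V^\perp$ after $j$ steps, and put $A_j=AQ_j$ and $e_j=\|A_j\|_\gamma$. The step applied to $A_j$ adds a unit vector $q_j$, so that $Q_{j+1}=Q_j-q_jq_j^*$. Let $2\pi\omega_j$ be the total weight in that step. The edge weights sum to twice the area of the polygon, which is $\int(h^2-h'^2)\,d\theta$. Hence
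$$
\omega_j=\frac1{2\pi}\int_0^{2\pi}h(\theta)^2\,d\theta. \tag{3.1}
$$
Given the past, each $h(\theta)$ has the law of $\|A_jg\|$. The following lemma is the only property of the sampling rule that we need beyond (3.1).

**Lemma 1.** *Let $A\ne0$, and let $q,\omega$ belong to the first step. Then $\mathbb E\,\omega=\|A\|_\gamma^2$, and for every $B\in\mathbb R^{N\times N}$,*
$$
\mathbb E\big[\omega\,\langle q,Bq\rangle\big]\le\|A\|_\gamma\,\|AB\|_\gamma .
$$

*Proof.* The first claim follows from (3.1). Let $t(g)$ be the almost surely unique maximizer of $\langle g,\cdot\rangle$ on $T$. We show that
$$
\mathbb E[\omega\,qq^*]=\mathbb E\big[\|Ag\|\;t(g)\,g^*\big]. \tag{3.2}
$$
This gives $\mathbb E[\omega\langle q,Bq\rangle]=\mathbb E[\|Ag\|\langle t(g),Bg\rangle]\le\mathbb E[\|Ag\|\,\|ABg\|]$, and the Cauchy–Schwarz inequality finishes the proof.

Write $x=Ag_1$, $y=Ag_2$ and $g_\theta=g_1\cos\theta+g_2\sin\theta$. For fixed $\theta$, the vectors $g_\theta$ and $g_\theta'$ are independent and standard Gaussian. Almost surely, distinct points $\pm t_i$ have distinct images in the plane. The function $t_\theta=t(g_\theta)$ is then constant on the normal arc of each vertex of the polygon, where it equals the corresponding signed row. It jumps at the normal angle $\theta_f$ of each edge $f$, by the corresponding difference $d_f$ of signed rows.

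Since $g_\theta=-g_\theta''$, integration by parts gives
$$
\int_0^{2\pi}h(\theta)\,t_\theta\,g_\theta^*\,d\theta=\int_0^{2\pi}h'(\theta)\,t_\theta\,(g_\theta')^*\,d\theta+\sum_f h(\theta_f)\,d_f\,(g'_{\theta_f})^* . \tag{3.3}
$$
The expectation of the left side is $2\pi$ times the right side of (3.2).

In the integral on the right, $h'(\theta)=\langle t_\theta,g_\theta'\rangle$. Given $g_\theta$, both $h'(\theta)t_\theta(g'_\theta)^*$ and $h'(\theta)^2\,t_\theta t_\theta^*/|t_\theta|^2$ have expectation $t_\theta t_\theta^*$. So the expectation of this integral is the contribution of the vertices to $2\pi\,\mathbb E[\omega qq^*]$.

For the sum, fix distinct vertices $a,b$ of $T$, and put $d=b-a$ and $u=d/|d|$. A jump from $a$ to $b$ can only occur at the angle $\vartheta$ with $\langle d,g_\vartheta\rangle=0<\langle d,g'_\vartheta\rangle$. Condition on $\langle d,g_1\rangle$ and $\langle d,g_2\rangle$, which determine $\vartheta$. Then $g_\vartheta$ and $(\mathrm{Id}-uu^*)g'_\vartheta$ are independent standard Gaussian vectors in $d^\perp$.

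Almost surely, no vertex of $T$ off the line through $a$ and $b$ ties with them in the direction $g_\vartheta$. Hence the jump occurs exactly when $g_\vartheta$ exposes the segment $[a,b]$. This event and the value $h(\vartheta)$ depend only on $g_\vartheta$. Under the expectation, we may therefore replace $g'_\vartheta$ by $uu^*g'_\vartheta$. The term in (3.3) becomes
$$
h(\vartheta)\,\langle d,g'_\vartheta\rangle\,uu^* .
$$
Here $\langle d,g'_\vartheta\rangle$ is the length of the projected edge and $h(\vartheta)$ is its distance from the origin. Summing over $(a,b)$ gives the contribution of the edges and proves (3.2). ∎

We apply Lemma 1 with two choices of $B$. The first shows that a large error decreases quickly. We write $\log_+s=\log\max\{s,1\}$, and $\mathbb E_j$ for the expectation given the first $j$ steps.

**Lemma 2.** *If $\ell>0$ and $\ell_k(A)\le\ell$, then*
$$
\mathbb E\log_+(e_{4k}/\ell)\le\tfrac12\log_+(e_0/\ell)+C .
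$$

*Proof.* Scale so that $\ell=1$. Since $e_j$ is nonincreasing, we may assume $e_0>1$. By (2.2), there is an orthogonal projection $P$ of rank at most $k$ with $\|A(\mathrm{Id}-P)\|_\gamma\le1$. Put
$$
W_j=e_0PQ_j,\qquad B_j=(\mathrm{Id}+W_j^*W_j)^{-1},\qquad D_j=\det(\mathrm{Id}+W_jW_j^*).
$$
Then $\|B_j\|_{\rm op}\le1$ and $\|W_jB_j\|_{\rm op}\le\frac12$. Splitting $A=A(\mathrm{Id}-P)+AP$ and using (2.1) gives $\|A_jB_j\|_\gamma\le\frac32$.

Suppose $A_j\neq0$. Since $W_{j+1}W_{j+1}^*=W_jW_j^*-W_jq_jq_j^*W_j^*$, the matrix determinant lemma gives
$$
D_{j+1}/D_j=1-q_j^*W_j^*(\mathrm{Id}+W_jW_j^*)^{-1}W_jq_j=\langle q_j,B_jq_j\rangle .
$$
By Lemma 1 and Jensen's inequality, $\mathbb E_j\log(\omega_jD_{j+1}/D_j)\le\log(\frac32e_j)$. By (3.1), Jensen's inequality and (2.3), we also have $\mathbb E_j\log\omega_j\ge2\log e_j-C$. As $D_{j+1}\le D_j$, it follows that
$$
\mathbb E_j\log(D_j/D_{j+1})\ge\log_+e_j-C .
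$$
This also holds if $A_j=0$. Sum over $j<4k$ and use $1\le D_{4k}\le D_0\le(2e_0^2)^k$ to get $4k(\mathbb E\log_+e_{4k}-C)\le k\log(2e_0^2)$. ∎

The second choice of $B$ controls the final phase.

**Lemma 3.** *Let $\ell>0$, $\beta,\kappa\ge1$ and $0<\varepsilon\le1$. Suppose that*
$$
\ell_k(A)\le\ell,\qquad \|A\|_\gamma\le\beta\ell,\qquad \|A\|_{\rm op}^2\log(2/\varepsilon)\le\kappa\beta^2\ell^2 .
$$
*Then $\mathbb E(e_m-\ell)_+\le112\,\beta^2\varepsilon\ell$ for all $m\ge6\kappa k/\varepsilon$.*

*Proof.* Scale so that $\ell=1$, and put $K=8\kappa\beta^2$. For $s\ge K$, concentration gives $\mathbb P(\|Ag\|^2>s)\le\exp(-s/8\|A\|_{\rm op}^2)$. Integrating, we obtain $\mathbb E(\|Ag\|^2-K)_+\le4\beta^2\varepsilon$. Every residual satisfies the hypotheses as well. So (3.1) and convexity yield
$$
\mathbb E_j(\omega_j-K)_+\le4\beta^2\varepsilon. \tag{3.4}
$$

Consider a block of $n$ steps that starts from $A$, and assume $e_0>1$. Take $P$ as in the previous proof and put $b=(1+e_0)/2$. The matrix $2Q_j-\mathrm{Id}$ is orthogonal, and
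$$
A_j(\mathrm{Id}-P)=\tfrac12A(\mathrm{Id}-P)+\tfrac12A(2Q_j-\mathrm{Id})(\mathrm{Id}-P).
$$
Hence $\|A_j(\mathrm{Id}-P)\|_\gamma\le b$. Lemma 1 for $A_j$ with $B=\mathrm{Id}-P$ gives, for $j<n$,
$$
\mathbb E_j\big[\omega_j|Pq_j|^2\big]\ge e_j(e_j-b)_+\ge(e_j-b)_+\ge(e_n-b)_+ .
$$
If the algorithm has stopped, we read $q_j=0$.

The nonzero $q_j$ are orthonormal, so $\sum_j|Pq_j|^2\le k$. Moreover, $\omega_j|Pq_j|^2\le K|Pq_j|^2+(\omega_j-K)_+$. Summing and using (3.4), we get $\mathbb E(e_n-b)_+\le Kk/n+4\beta^2\varepsilon$. Thus
$$
\mathbb E(e_n-1)_+\le\tfrac12(e_0-1)_++Kk/n+4\beta^2\varepsilon,
$$
which is trivially true for $e_0\le1$ as well.

Apply this to consecutive blocks of lengths $\lceil k(3/2)^i\rceil$, $i=0,1,\dots$, each time with the current residual in place of $A$. By induction, the expected value of $(e-1)_+$ after $i$ blocks is at most $12K(2/3)^i+16\beta^2\varepsilon$. Take the least $i$ with $(2/3)^i\le\varepsilon/\kappa$. The bound is then at most $112\beta^2\varepsilon$, and the blocks contain at most $4k(3/2)^i\le6\kappa k/\varepsilon$ steps. ∎

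**Theorem 4.** *Let $A\in\mathbb R^{J\times N}$, with the maximum norm on $\mathbb R^J$. Let $\ell>0$ satisfy $\ell\ge\ell_k(A)$, let $0<\varepsilon\le1$, and put $R=\max\{\|A\|_\gamma/\ell,\,3\}$. If*
$$
m\ge Ck\Big(\log\log R+\frac1\varepsilon\log\frac2\varepsilon\Big),
$$
*then the output of Algorithm 1 satisfies $\|A-AP_V\|_\gamma\le(1+\varepsilon)\ell$ with probability at least $0.9$.*

*Proof.* Apply Lemma 2 to $\lceil\log_2\log R\rceil$ consecutive blocks of $4k$ steps. The resulting error $e$ satisfies $\mathbb E\log_+(e/\ell)\le C$. So it is likely that $e\le\beta\ell$ for an absolute constant $\beta$. By (2.1), Lemma 3 then applies to the residual with $\kappa=2\log(2/\varepsilon)$. Markov's inequality and the replacement of $\varepsilon$ by $c\varepsilon$ complete the proof. ∎

## 4 Low-rank approximation in Banach spaces

We now allow any $E$. To avoid the term $k\log\log R$, we need a different way to reach a constant factor. We first solve the problem in the operator norm. We then use a sketch to cut down the dual ball, in such a way that an operator norm bound on the smaller set controls the $\gamma$-norm.

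### 4.1 Approximation in the operator norm

**Proposition 5.** *There is a procedure that takes $k$ and a weak\*-compact, convex, symmetric set $K\subset E^*$, uses at most $Ck$ products, and returns a subspace $V$ spanned by pivots, with the following property. Let $T=\mathcal A^*K$. If $\sigma>0$ and a subspace $V_\star$ of dimension at most $k$ satisfy*
$$
\operatorname{rad}(P_{V_\star}^\perp T)\le\sigma,\qquad w(P_{V_\star}^\perp T)\le\sigma\sqrt k,
$$
*then $\operatorname{rad}(P_V^\perp T)\le C\sigma$ with probability at least $0.99$. The procedure does not use $\sigma$ or $V_\star$.*

For $K=B_{E^*}$ we obtain, with the same probability,
$$
\|\mathcal A-\mathcal AP_V\|_{\rm op}\le C\inf_{\operatorname{rank}\mathcal B\le k}\Big(\|\mathcal A-\mathcal B\|_{\rm op}+\frac{\|\mathcal A-\mathcal B\|_\gamma}{\sqrt k}\Big).
$$
This has the form of [13, Theorem 10.6] with $p=k$.

*Proof.* For the analysis, scale so that $\sigma=1$, and put $T_\star=P_{V_\star}^\perp T$.

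*Step 1: Initial pivots.* Draw a sketch $G$ of size $n=Ck$. By (2.4), each of the following is likely:
$$
|Gv|\ge\tfrac12|v|\ \text{ on }V_\star,\qquad \operatorname{rad}(GT_\star)\le2,\qquad w(GT_\star)\le C\sqrt k .
$$
Assume all three. Choose $t_1,\dots,t_{2n}\in T$ such that $M=\sum_ia_ia_i^*$, with $a_i=Gt_i$, has maximal determinant on the span of $GT$. This choice needs only the sketch. Pivot on these vectors and call their span $V_1$.

We use the exchange argument for volumetric spanners [3]. The numbers $a_i^*M^{-1}a_i$ sum to at most $n$, so one of them is at most $\frac12$. Replacing that $a_i$ by $a\in GT$ multiplies the determinant by at least $\frac12(1+a^*M^{-1}a)$. By maximality, $a^*M^{-1}a\le1$. With $\lambda_i(t)=a_i^*M^{-1}Gt$, every $t\in T$ therefore satisfies
$$
Gt=\sum_i\lambda_i(t)\,Gt_i,\qquad |\lambda(t)|\le1 .
$$

The map $\Pi=\mathrm{Id}-(G|_{V_\star})^\dagger G$ vanishes on $V_\star$ and fixes $\ker G$. Since $\Pi T=\Pi T_\star$, we have $\operatorname{rad}(\Pi T)\le5$ and $w(\Pi T)\le w(T_\star)+2w(GT_\star)\le C\sqrt k$. Let $Z$ be the quasi-matrix with columns $\Pi t_i$. Then
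$$
t-\sum_i\lambda_i(t)\,t_i=\Pi t-Z\lambda(t),\qquad \|Z\|_{\rm HS}^2\le50n. \tag{4.1}
$$
This has two consequences.

(a) The width $w_1=w(P_{V_1}^\perp T)$ is at most $w(\Pi T)+\|Z\|_{\rm HS}\le C\sqrt k$.

(b) At most $50n$ later pivots $t\in T$ can have distance at least $6$ from the current subspace.

To see (b), let $q\perp V_1$ be the unit vector added by such a pivot. By (4.1), $6\le\langle q,t\rangle\le5+|Z^*q|$. The vectors $q$ are orthonormal, so their number is at most $\|Z\|_{\rm HS}^2$.

*Step 2: Halving the radius.* One sample of the residual reveals $\sup_{t\in T}\langle g,P_{V_1}^\perp t\rangle$. Let $s_0$ be a large constant multiple of this number. By (2.3) and Markov's inequality, both inequalities in $2w_1\le s_0\le Cw_1$ are likely, and we assume them. If $s_0=0$, we stop. Otherwise put $s_i=2^{-i}s_0$ and $I=\lceil\frac12\log_2k\rceil$, and run the following phase for $i=0,\dots,I-1$.

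Let $W$ be the subspace at the start of the phase. Draw a fresh sketch $G_i$ of size $n_i=\lceil C_12^i\sqrt k\rceil$. For the current $V\supset W$ and all $t\in T$, we can evaluate
$$
\Delta_V(t)=|G_iP_W^\perp t|^2-|P_VP_W^\perp t|^2
$$
without further products. As long as some $t\in T$ has $\Delta_V(t)>s_i^2/8$, pivot on a maximizer. Terminate the whole procedure as soon as Step 2 has made more than $50n$ pivots. Since $2^i\le\sqrt k$ for $i<I$, we have $\sum_in_i\le Ck$, and the total cost is at most $Ck$.

By (2.4) and $w(P_W^\perp T)\le w_1\le2^is_i$, the estimate
$$
\sup_{t\in T}\big||G_iP_W^\perp t|-|P_W^\perp t|\big|\le s_i/50
$$
fails with probability at most $C2^i/\sqrt{n_i}\le CC_1^{-1/2}(2^i/\sqrt k)^{1/2}$. These bounds form a geometric series. For large $C_1$, it is thus likely that the estimate holds in all phases, and we assume this.

We claim that $\operatorname{rad}(P_W^\perp T)\le s_i$ at the start of phase $i$. For $i=0$ this follows from $2w_1\le s_0$. If it holds for $i$, then throughout that phase
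$$
\big|\Delta_V(t)-|P_V^\perp t|^2\big|\le s_i^2/16\qquad(t\in T).
$$
So each pivot of the phase has distance at least $s_i/4$ from the current subspace. When the phase ends, the squared radius is at most $3s_i^2/16\le s_{i+1}^2$, which proves the claim.

If all phases are completed, the final radius is at most $s_I\le s_0/\sqrt k\le C$ by (a). If the procedure terminates in phase $i$, then $s_i/4<6$ by (b), and the radius is below $24$. We used six likely events, so the failure probability is below $0.01$. ∎

### 4.2 Approximation up to a constant factor

From now on, $T=\mathcal A^*B_{E^*}$. The next lemma says that a part of $T$ which looks low-dimensional in a sketch is close to a low-dimensional subspace of $H$. It holds for all subspaces $U$ at once, so $U$ may be chosen after seeing the sketch.

**Lemma 6.** *Let $\dim V_\star\le k$ and $w(P_{V_\star}^\perp T)\le\sqrt k$. For a suitable $C$, a sketch $G$ of size $n=Ck$ has the following property with probability at least $0.99$. For every subspace $U\subset\mathbb R^n$ of dimension at most $k$ and every $L\ge0$, there is a subspace $V_\star'\supset V_\star$ of dimension at most $5k$ such that*
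$$
|P_{V_\star'}^\perp t|\le24L+49\qquad\text{for all }t\in T\text{ with }|P_U^\perp Gt|\le L .
$$

*Proof.* Put $T_\star=P_{V_\star}^\perp T$. By Sudakov minoration, $T_\star$ has a $1$-net $\mathcal N\subset T_\star$ with $\#\mathcal N\le e^{Ck}$. Write $\operatorname{vol}(z_1,\dots,z_j)$ for the square root of the Gram determinant. By (2.4) and Lemma 12 in the appendix, both of the following are likely:

- $|Gz|\le2$ for all $z\in2T_\star$ with $|z|\le1$;
- $G$ changes the volume of each $j$-tuple from $\mathcal N$ by a factor between $2^{-j}$ and $2^j$, for all $j\le4k$.

Assume both, and fix $U$ and $L$. Let $\mathcal N'$ consist of the points of $\mathcal N$ within distance $1$ of $P_{V_\star}^\perp t$ for some $t\in T$ with $|P_U^\perp Gt|\le L$. Every point of $G\mathcal N'$ lies within $D=L+2$ of $U+GV_\star$, a space of dimension at most $2k$.

Let $v_j$ and $\widehat v_j$ be the largest volumes of $j$-tuples from $\mathcal N'$ and $G\mathcal N'$, respectively. Take a matrix with $4k$ columns from $G\mathcal N'$ and singular values $\tau_1\ge\tau_2\ge\cdots$. Then $\sum_{i>2k}\tau_i^2\le4kD^2$. The inequality of arithmetic and geometric means and the Cauchy–Binet formula give
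$$
\prod_{i>2k}\tau_i^2\le(2D^2)^{2k},\qquad \prod_{i\le2k}\tau_i^2\le\binom{4k}{2k}\widehat v_{2k}^{\,2}\le4^{2k}\,\widehat v_{2k}^{\,2}.
$$
Thus $\widehat v_{4k}\le(3D)^{2k}\widehat v_{2k}$, and consequently $v_{4k}\le(24D)^{2k}v_{2k}$.

If $v_{4k}=0$, let $F$ be the span of $\mathcal N'$. Otherwise $v_{j+1}\le24D\,v_j$ for some $j$ with $2k\le j<4k$, and we let $F$ be the span of a $j$-tuple of maximal volume. In both cases, $\dim F\le4k$ and all of $\mathcal N'$ lies within $24D$ of $F$. Take $V_\star'=V_\star+F$. ∎

> **Algorithm 2 (Constant-factor approximation).**
>
> **Input:** $\mathcal A:H\to E$ and a target rank $k$.
> **Output:** $\mathcal AP_V$, of rank at most $Ck$.
>
> 1. Draw a sketch $G$ of size $n=Ck$ as in Lemma 6.
> 2. Find a $k$-dimensional subspace $U\subset\mathbb R^n$ that minimizes $w(P_U^\perp GT)$. Put $S=P_U^\perp G$ and $\rho=w(ST)/\sqrt k$.
> 3. Run the procedure of Proposition 5 with rank parameter $5k$ and $K=\{\xi\in B_{E^*}:|S\mathcal A^*\xi|\le\rho\}$.

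Step 2 and the set $K$ depend on $\mathcal A$ only through the samples of Step 1.

**Theorem 7.** *For every $\gamma$-radonifying $\mathcal A:H\to E$, Algorithm 2 uses at most $Ck$ products, and $\|\mathcal A-\mathcal AP_V\|_\gamma\le C\,\ell_k(\mathcal A)$ with probability at least $0.97$.*

*Proof.* It suffices to prove the bound with an arbitrary $\ell>\ell_k(\mathcal A)$ in place of $\ell_k(\mathcal A)$, and then to let $\ell$ decrease. Scale so that $\ell=\sqrt k$. By (2.2), there is a subspace $V_\star$ of dimension at most $k$ such that $T_\star=P_{V_\star}^\perp T$ has width at most $\sqrt k$.

Comparing $U$ with a subspace that contains $GV_\star$ shows that $w(ST)\le w(GT_\star)$. By (2.4), it is likely that $\rho\le C$. Condition on a sketch for which this and the conclusion of Lemma 6 hold. Then there is $V_\star'\supset V_\star$ of dimension at most $5k$ with
$$
\operatorname{rad}(P_{V_\star'}^\perp\mathcal A^*K)\le C,\qquad w(P_{V_\star'}^\perp\mathcal A^*K)\le w(T_\star)\le\sqrt k .
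$$
Step 3 uses fresh samples. By Proposition 5, it achieves $\operatorname{rad}(P_V^\perp\mathcal A^*K)\le C_2$ with probability at least $0.99$. We show that this bounds the width of $P_V^\perp T$.

Put $\widetilde S=S/\rho$. If $\rho=0$, then $S$ vanishes on $T$, and we put $\widetilde S=0$. In both cases $w(\widetilde ST)\le\sqrt k$, and $u/\max\{1,|\widetilde Su|\}$ belongs to $\mathcal A^*K$ for every $u\in T$. Taking $u=(t-t')/2$ gives
$$
|P_V^\perp(t-t')|\le C_2\max\{2,\ |\widetilde S(t-t')|\}\qquad(t,t'\in T). \tag{4.2}
$$

Let $\mathcal M\subset T$ be a maximal set with $|\widetilde S(t-t')|\ge2$ for distinct $t,t'\in\mathcal M$. By (4.2) and the Sudakov–Fernique inequality,
$$
w(P_V^\perp\mathcal M)\le C_2\,w(\widetilde ST)\le C_2\sqrt k .
$$
By maximality and (4.2) again,
$$
P_V^\perp T\subset P_V^\perp\mathcal M+Y,\qquad Y=\{z\in2P_V^\perp T:\ |z|\le2C_2\}.
$$

Split $V^\perp$ into the orthogonal subspaces $(V+V_\star)\cap V^\perp$ and $(V+V_\star)^\perp$. The first has dimension at most $k$, so the projection of $Y$ onto it has width at most $2C_2\sqrt k$. The projection of $Y$ onto the second is contained in a projection of $2T_\star$, so it has width at most $2\sqrt k$. Altogether,
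$$
\mathbb E\|\mathcal AP_V^\perp g\|=w(P_V^\perp T)\le(3C_2+2)\sqrt k .
$$
The first inequality of (2.3) completes the proof. ∎

### 4.3 Approximation up to a factor $1+\varepsilon$

Two short preparations connect Theorem 7 with shadow pivoting. The first lowers the operator norm, so that Lemma 3 can be used with $\kappa=1$.

**Lemma 8.** *For $0<\varepsilon\le1$, at most $C/\varepsilon$ products give a residual $\mathcal A'$ with $\|\mathcal A'\|_{\rm op}^2\log(2/\varepsilon)\le C\|\mathcal A\|_\gamma^2$, with probability at least $0.99$.*

*Proof.* Let $r=\lceil\varepsilon^{-1/4}\rceil+1$. In each of $r$ rounds, draw a fresh sketch $G$ of size $r^3$ and pivot on a maximizer of $|GP_V^\perp t|$ over $T$. This takes $O(r^4)$ products.

By (2.4), the largest errors in the sketched lengths, summed over the rounds, have expectation at most $Cw(T)/\sqrt r$. So it is likely that each is at most $\delta=Cw(T)/\sqrt r$, with a larger $C$. Then every pivot has distance at least $\|\mathcal A'\|_{\rm op}-2\delta$ from the span of its predecessors. Sudakov minoration for these $r$ points of $T$ gives
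$$
\|\mathcal A'\|_{\rm op}\le2\delta+Cw(T)/\sqrt{\log r}.
$$
Finally, $w(T)\le\|\mathcal A\|_\gamma$ and $r\ge\log r\ge c\log(2/\varepsilon)$. ∎

The second replaces $E$ by a finite-dimensional space with the maximum norm. Its dimension may be very large, but the bounds of Section 3 on the number of products do not depend on it.

**Lemma 9.** *For $0<\varepsilon\le1$, one sample suffices to choose a contraction $\Xi:E\to(\mathbb R^J,\|\cdot\|_\infty)$ such that, with probability at least $0.99$,*
$$
\|\mathcal AQ\|_\gamma\le\|\Xi\mathcal AQ\|_\gamma+3\varepsilon\|\mathcal A\|_\gamma\qquad\text{for all orthogonal projections }Q .
$$

*Proof.* Assume $\mathcal A\ne0$. Fix finite-dimensional subspaces $F_1\subset F_2\subset\cdots$ with dense union in $E$. The numbers $d_i=(\mathbb E\operatorname{dist}(\mathcal Ag,F_i)^2)^{1/2}$ decrease to zero. Draw a sample $X$, and let $\nu$ be the first index with $\operatorname{dist}(X,F_\nu)\le c_1\varepsilon\|X\|$.

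We claim that $d_\nu\le\varepsilon\|\mathcal A\|_\gamma$ with probability at least $0.99$. Let $i$ be the last index with $d_i>\varepsilon\|\mathcal A\|_\gamma$; if there is none, the claim is clear. By (2.3) and Markov's inequality, it is likely that $\operatorname{dist}(X,F_i)\ge c\,d_i$, and likely that $\|X\|\le C\|\mathcal A\|_\gamma$. For small $c_1$, these two events force $\nu>i$.

Choose finitely many functionals in $B_{E^*}$ such that the map $\Xi$ formed by them satisfies $\|\Xi y\|_\infty\ge(1-\varepsilon)\|y\|$ on $F_\nu$. Comparing $x\in E$ with a nearest point of $F_\nu$ gives
$$
\|x\|\le\|\Xi x\|_\infty+\varepsilon\|x\|+2\operatorname{dist}(x,F_\nu).
$$
Insert $x=\mathcal AQg$, take $L^2$ norms, and use (2.1) in $E$ and in $E/F_\nu$. ∎

**Theorem 10.** *There is an absolute constant $C$ with the following property. Let $H$ be a real separable Hilbert space, $E$ a real separable Banach space, $k\ge1$ and $0<\varepsilon\le1$. There is an adaptive randomized algorithm which, for every $\gamma$-radonifying $\mathcal A:H\to E$, uses at most $Ck/\varepsilon$ products in the sense of Section 2.2 and returns $\widehat{\mathcal A}=\mathcal AP_V$ with $\dim V\le Ck/\varepsilon$, such that*
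$$
\|\mathcal A-\widehat{\mathcal A}\|_\gamma\le(1+\varepsilon)\inf_{\operatorname{rank}\mathcal B\le k}\|\mathcal A-\mathcal B\|_\gamma
$$
*with probability at least $0.9$.*

*Proof.* The algorithm has four stages.

1. Run Algorithm 2.
2. Apply Lemma 8 to the residual, and call the new residual $\mathcal A'$.
3. Choose $\Xi$ for $\mathcal A'$ by Lemma 9.
4. Run $\lceil6k/\varepsilon\rceil$ steps of Algorithm 1 on $A=\Xi\mathcal A'$.

In the last stage, $A$ is regarded as a matrix on the finite-dimensional span of its rows. A product with $A$ costs one product with $\mathcal A$, and a pivot $\zeta$ for $A$ is carried out as the pivot $\Xi^*\zeta$ for $\mathcal A'$. The total cost is at most $Ck/\varepsilon$.

Let $\ell=\ell_k(\mathcal A)$. With probability at least $0.95$, the first three stages succeed. In that case, for an absolute constant $\beta\ge1$,
$$
\|\mathcal A'\|_\gamma\le\beta\ell,\qquad \|\mathcal A'\|_{\rm op}^2\log(2/\varepsilon)\le\beta^2\ell^2 .
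$$
If $\ell=0$, we are done. Otherwise, since $\Xi$ is a contraction, $A$ satisfies the hypotheses of Lemma 3 with $\kappa=1$. By Markov's inequality, it is likely that the final projection $Q$ of Stage 4 satisfies $\|AQ\|_\gamma\le(1+C\varepsilon)\ell$. Lemma 9 then gives
$$
\|\mathcal A-\widehat{\mathcal A}\|_\gamma=\|\mathcal A'Q\|_\gamma\le(1+C\varepsilon+3\beta\varepsilon)\,\ell .
$$
Replace $\varepsilon$ by $c\varepsilon$. ∎

**Remark 1 (Rank $k$).** Since $\ell_k(\widehat{\mathcal A})\le\ell_k(\mathcal A)$, a best rank-$k$ approximation of the known operator $\widehat{\mathcal A}$ has error at most $(2+\varepsilon)\ell_k(\mathcal A)$. It requires no further products.

**Remark 2 (Number of products).** Repeating the algorithm on its own residual $r$ times lowers the failure probability to $10^{-r}$. The linear dependence on $k$ is optimal. Indeed, a Gaussian $k\times k$ matrix has $\ell_k=0$ and must be recovered exactly, while fewer than $k$ products leave a Gaussian block undetermined.

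**Remark 3 (Discretization).** Let $\widetilde{\mathcal A}$ be any finite-rank discretization of $\mathcal A$. Then $\ell_k(\widetilde{\mathcal A})\le\ell_k(\mathcal A)+\|\mathcal A-\widetilde{\mathcal A}\|_\gamma$. Applied to $\widetilde{\mathcal A}$, the algorithm therefore approximates $\mathcal A$ with error at most
$$
(1+\varepsilon)\,\ell_k(\mathcal A)+(2+\varepsilon)\,\|\mathcal A-\widetilde{\mathcal A}\|_\gamma
$$
with probability at least $0.9$. The number of products does not depend on the discretization.

## 5 Nyström approximation in Banach spaces

Let $X$ be a centered Gaussian vector in $E$ with covariance $\mathcal T:E^*\to E$, so that $\mathcal T\xi=\mathbb E[\xi(X)X]$. For a quasi-matrix $\Psi=[\xi_1,\dots,\xi_m]$ of functionals, let
$$
X_\Psi=\mathbb E[X\mid\xi_1(X),\dots,\xi_m(X)],\qquad \operatorname{err}(\Psi)=\big(\mathbb E\|X-X_\Psi\|^2\big)^{1/2}.
$$
The covariance of $X_\Psi$ is the Nyström approximation
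$$
\widehat{\mathcal T}=\mathcal T\Psi\,(\Psi^*\mathcal T\Psi)^\dagger\,(\mathcal T\Psi)^* .
$$
In a Hilbert space, $\operatorname{err}(\Psi)^2$ is the trace norm of $\mathcal T-\widehat{\mathcal T}$, the error measure of [14, Section 5]. In any $E$, the number $\operatorname{err}(\Psi)$ bounds the Wasserstein-2 distance between the Gaussian measures with covariances $\mathcal T$ and $\widehat{\mathcal T}$.

**Theorem 11.** *Let $X$ be a centered Gaussian vector in a real separable Banach space $E$, and let $k\ge1$ and $0<\varepsilon\le1$. From at most $Ck/\varepsilon$ independent samples of $X$ and products with $\mathcal T$, one can choose a family $\Psi$ of at most $Ck/\varepsilon$ functionals such that, with probability at least $0.9$,*
$$
\operatorname{err}(\Psi)\le(1+\varepsilon)\inf_{\eta_1,\dots,\eta_k\in E^*}\operatorname{err}([\eta_1,\dots,\eta_k]).
$$

*Proof.* Let $\mathcal A$ be the embedding of the Cameron–Martin space of $X$ into $E$. It is $\gamma$-radonifying, $\mathcal T=\mathcal A\mathcal A^*$, and $X$ has the law of $\mathcal Ag$ [19]. For $V=\operatorname{range}(\mathcal A^*\Psi)$, the conditional expectation is $\mathcal AP_Vg$. Hence $\operatorname{err}(\Psi)=\|\mathcal AP_V^\perp\|_\gamma$, and the infimum in the statement is at least $\ell_k(\mathcal A)$.

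The algorithm of Theorem 10 uses a pivot $\mathcal A^*\xi$ only through the vector $\mathcal A\mathcal A^*\xi=\mathcal T\xi$ and the inner products $\langle\mathcal A^*\eta,\mathcal A^*\xi\rangle=\eta(\mathcal T\xi)$. It can therefore be run with samples of $X$ and products with $\mathcal T$ alone. ∎

## 6 Conclusions

The accuracy that the randomized SVD attains with $O(k/\varepsilon)$ products in Hilbert space can be attained with the same order of products for $\gamma$-radonifying operators into any real separable Banach space. No projection constant or dimension enters the bound. For the maximum norm, shadow pivoting alone comes within logarithmic terms of this count at polynomial cost; we have not tested it numerically.

Three questions remain. Our algorithms are sequential, whereas the randomized SVD needs two passes, and we do not know whether a bounded number of passes suffices. Algorithm 2 contains nonconvex optimization problems, so it is open whether $O(k)$ products can be combined with polynomial running time. Finally, the dependence on $\varepsilon$ can be improved in Hilbert spaces [1, 22], and the optimal dependence for general norms is unknown.

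## References

[1] A. Bakshi, K. L. Clarkson and D. P. Woodruff, *Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products*, STOC, 2022.

[2] M. Barrault, Y. Maday, N. C. Nguyen and A. T. Patera, *An 'empirical interpolation' method: application to efficient reduced-basis discretization of partial differential equations*, C. R. Math. 339 (2004).

[3] A. Bhaskara, S. Mahabadi and A. Vakilian, *Tight bounds for volumetric spanners and applications*, NeurIPS, 2023.

[4] K. H. Borgwardt, *The Simplex Method: A Probabilistic Analysis*, Springer, 1987.

[5] N. Boullé and A. Townsend, *Learning elliptic partial differential equations with randomized linear algebra*, Found. Comput. Math. 23 (2023).

[6] Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber, *Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations*, Comm. Pure Appl. Math. 78 (2025).

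[7] K. L. Clarkson and D. P. Woodruff, *Input sparsity and hardness for robust subspace approximation*, FOCS, 2015.

[8] A. Deshpande and K. Varadarajan, *Sampling-based dimension reduction for subspace approximation*, STOC, 2007.

[9] A. Deshpande and S. Vempala, *Adaptive sampling and fast low-rank matrix approximation*, RANDOM, 2006.

[10] R. DeVore, G. Petrova and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx. 37 (2013).

[11] E. N. Epperly and R. J. Webber, *Sharp analysis of sketched least squares and randomized low-rank approximation*, arXiv:2605.19096.

[12] S. A. Goreinov and E. E. Tyrtyshnikov, *The maximal-volume concept in approximation by low-rank matrices*, Contemp. Math. 280 (2001).

[13] N. Halko, P. G. Martinsson and J. A. Tropp, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev. 53 (2011).

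[14] D. Kressner, D. Persson and A. Uschmajew, *On the randomized SVD in infinite dimensions*, arXiv:2506.06882.

[15] R. Latała, *On the equivalence between geometric and arithmetic means for log-concave measures*, in Convex Geometric Analysis, MSRI Publ. 34, 1999.

[16] W. V. Li and W. Linde, *Approximation, metric entropy and small ball estimates for Gaussian measures*, Ann. Probab. 27 (1999).

[17] M. Lynch-Davies and M. Webb, *Sketching outside the Hilbert space for the infinite-dimensional randomised SVD*, arXiv:2610.31333.

[18] A. Magen and A. Zouzias, *Near optimal dimensionality reductions that preserve volumes*, RANDOM, 2008.

[19] J. van Neerven, *$\gamma$-radonifying operators: a survey*, arXiv:0911.3788.

[20] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

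[22] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin, *Matrix-vector complexity of low-rank approximation*, arXiv:2609.35840.

## A Volumes under Gaussian sketching

Lemma 6 uses the following form of a result of Magen and Zouzias [18]. We include the short proof.

**Lemma 12.** *Let $\mathcal N\subset H$ be finite. Let $G$ be a sketch whose size $n$ is a multiple of $8$ with $n\ge C(k+\log\#\mathcal N)$. With probability at least $0.999$,*
$$
2^{-j}\operatorname{vol}(z_1,\dots,z_j)\le\operatorname{vol}(Gz_1,\dots,Gz_j)\le2^j\operatorname{vol}(z_1,\dots,z_j)
$$
*for all $j\le4k$ and all $z_1,\dots,z_j\in\mathcal N$.*

*Proof.* For a linearly dependent tuple, both volumes vanish. For an independent tuple, the squared ratio of the volumes has the law of $\prod_{i=0}^{j-1}\chi^2_{n-i}/n$, with independent chi-squared factors.

Let $s=n/8$, and assume $n\ge32k$. For $7n/8\le d\le n$, the formulas for the integer moments of $\chi_d^2$ give
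$$
\mathbb E(\chi_d^2/n)^{s}\le\Big(\frac{d+2s}{n}\Big)^s\le\Big(\frac54\Big)^s,\qquad \mathbb E(\chi_d^2/n)^{-s}\le\Big(\frac{n}{d-2s}\Big)^s\le\Big(\frac85\Big)^s .
$$
By Markov's inequality, the squared ratio leaves $[4^{-j},4^j]$ with probability at most $(5/16)^{sj}+(2/5)^{sj}\le2\cdot2^{-sj}$. A union bound gives the failure probability $2\sum_{j\ge1}(2^{-s}\#\mathcal N)^j$, which is below $0.001$ for large $C$. ∎
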